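# Polynomial complexity of an affine scaling interior Levenberg-Marquardt method for monotone KKT systems with quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Karush-Kuhn-Tucker (KKT) systems given by a monotone affine map, affine equations and $m$ convex quadratic inequalities, assuming only that a solution exists. We propose an affine scaling Levenberg-Marquardt method that solves one linear system per iteration and then corrects the multipliers explicitly. It uses no line search, centering term or feasible starting point. From every start with positive multipliers, the residual of a weighted average of the trial points tends to zero R-linearly, with a factor bounded in terms of $m$ alone. Given a bound on the norm of a solution, accuracy $\varepsilon$ takes $O(m\ln(\Gamma/\varepsilon))$ iterations, where $\Gamma$ bounds the sizes of the data and that solution. For convex programs the count improves to $O(\sqrt m\ln(\Gamma/\varepsilon))$, after a regularization if the objective is not strongly convex. Both counts extend to conic constraints, with $m$ replaced by a barrier parameter.

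**Keywords** KKT system, Levenberg-Marquardt method, affine scaling, polynomial complexity

## 0 Introduction

Let $F(x)=Mx+q$, where $M\in\mathbb R^{n\times n}$ is positive semidefinite but not necessarily symmetric. Let $h:\mathbb R^n\to\mathbb R^p$ be affine, and let the components of $c:\mathbb R^n\to\mathbb R^m$, $m\ge1$, be concave polynomials of degree at most two. With
$$L(x,y,z)=F(x)+\nabla h(x)y-\nabla c(x)z,$$
we consider the KKT system
$$L(x,y,z)=0,\qquad h(x)=0,\qquad c(x)\ge0,\quad z\ge0,\quad z^Tc(x)=0.\tag{0.1}$$
It arises from monotone affine variational inequalities with convex quadratic constraints. When $M$ is symmetric, it is the optimality system of a convex quadratically constrained program. We measure the accuracy of $w=(x,y,z)$ by
$$r(w)=\big(L(w),\,-h(x),\,\min\{z,c(x)\}\big).$$
The norm of the Fischer-Burmeister residual is at most $(2+\sqrt2)\|r(w)\|$.

Our starting point is [1]. As in [2], the Fischer-Burmeister merit function is minimized there subject to $z\ge0$. The method combines a Levenberg-Marquardt equation with the scaling of Coleman and Li [3]. Its attraction is that only the multipliers are kept interior and each iteration needs one linear system. The theory in [1] allows general smooth data, but it is asymptotic and assumes compactness and nondegeneracy. At a solution, this nondegeneracy condition forces every multiplier $z_i$ to be positive. We ask whether a method with the same two features can have a polynomial iteration bound without such assumptions.

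Path-following methods attain the order $\sqrt m\ln(1/\varepsilon)$ [4, 5], and a path-following smoothing Newton method was recently shown to be polynomial [6]. For Levenberg-Marquardt and proximal Newton methods, the bounds known to us that do not involve error bound constants are powers of $1/\varepsilon$. Examples are $O(\varepsilon^{-2/3})$ for smooth monotone problems [7, 8] and $O(\varepsilon^{-3/2})$ for a merit function of a linear program [9]. Polynomial affine scaling methods are given in [10, 11, 12]. They work from suitably centered feasible points, and the step length in [10] shrinks with the required accuracy. Dikin's original method can fail on semidefinite programs [13].

Our method differs from that of [1] in three ways.

1. The Levenberg-Marquardt term is added to the Jacobian of the monotone KKT operator, as in [14], instead of a Gauss-Newton matrix.
2. The weight of a small multiplier is $z_i^{-2}$, as in Dikin's method, instead of $z_i^{-1}$.
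3. An explicit correction of $z$ replaces the line search.

For every solvable system (0.1), we prove R-linear convergence of the residual at an averaged point, from every start with $z^0>0$. From a standard start, defined by a bound on a solution, $O(m\ln(\Gamma/\varepsilon))$ iterations suffice. For symmetric $M$ we obtain $O(\sqrt m\ln(\Gamma/\varepsilon))$, using a regularization if $M$ is singular. "Polynomial" is meant in the real-number sense of interior point theory.

The second count equals that of path following, and the first is larger by a factor $\sqrt m$. The contribution is that a regularized Newton iteration with no centering term attains them, with nonlinear constraints in their original form and an infeasible start. We know of no earlier result of this kind.

Several ingredients are borrowed. The correction is a Bregman extragradient step in the sense of Solodov and Svaiter [15], applied only to $z$. It is related to the multiplier updates in [16, 17]. Logarithmic-quadratic kernels appear in [18], and mirror descent with logarithmic barriers is studied in [19]. Counting long proximal steps is the idea behind [7]. The Cauchy-Schwarz argument in Section 3 resembles the length estimates for central paths in [20]. For linear programs, exact Bregman proximal iterates are known to lie on a central path [21]; our proofs use no path.

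Section 1 states the algorithm. Section 2 proves the bound for monotone systems, Section 3 the sharper bound for convex programs, and Section 4 the extension to cones.

## 1 Algorithm

Put $N=n+p+m$, $\Omega=\{w\in\mathbb R^N: z\ge0\}$, and
$$T(w)=\big(L(w),-h(x),c(x)\big),\qquad H(w)=T'(w).$$
A point $w^*\in\Omega$ solves (0.1) if and only if $\langle T(w^*),v-w^*\rangle\ge0$ for all $v\in\Omega$. Also $r(w)=w-\Pi(w-T(w))$, where $\Pi$ is the projection onto $\Omega$.

Subscripts $x,y,z$ denote blocks. Let
$$Q_i=-\nabla^2c_i,\qquad Q(z)=\sum_i z_iQ_i,\qquad \kappa(u)=(u^TQ_iu)_{i=1}^m,\qquad \|u\|_Q^2=u^TQu.$$

**Proposition 1.1** *For all $w,d\in\mathbb R^N$,*
$$T(w+d)=T(w)+H(w)d+\big(Q(d_z)d_x,\ 0,\ -\tfrac12\kappa(d_x)\big),\tag{1.1}$$
$$d^TH(w)d=d_x^T(M+Q(z))d_x.\tag{1.2}$$
*For all $w,v\in\Omega$,*
$$\langle T(w)-T(v),w-v\rangle\ge\tfrac12\|x-v_x\|^2_{Q(z)}.\tag{1.3}$$

**Proof** The quadratic part of $T(w)$ is $(Q(z)x,0,-\frac12\kappa(x))$, which gives (1.1). The off-diagonal blocks of $H(w)$ form a skew-symmetric matrix, which gives (1.2). Finally, $T(w)-T(v)=H(\frac{w+v}2)(w-v)$, so (1.3) follows from (1.2). □

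For $R>0$ and $\chi\in\{0,1\}$, define on $\operatorname{int}\Omega$
$$\psi(w)=\frac{\chi\|x\|^2+\|y\|^2+\|z\|^2}{2R^2}-\sum_i\ln z_i .$$
The scaling matrix is the diagonal matrix $D(w)=\nabla^2\psi(w)^{1/2}$, so
$$D(w)^2=\operatorname{diag}\big(\chi R^{-2}I,\ R^{-2}I,\ R^{-2}+z_1^{-2},\dots,R^{-2}+z_m^{-2}\big).$$
We allow $\chi=0$ only when $u^TMu\ge\alpha\|u\|^2$ for all $u$ and some $\alpha>0$. Write $D_k=D(w^k)$ and $H_k=H(w^k)$.

**Algorithm 1.1**

*Initialization step*

Choose $R$, $\chi$, a point $w^0$ with $z^0>0$, and $\mu_0>0$ with $\mu_0\ge20R\|T(w^0)\|$. If $\chi=0$, require also $\mu_0\ge400\|T(w^0)\|^2/\alpha$. Set $k=0$.

*Main step*

1. Solve the affine scaling Levenberg-Marquardt equation
$$(H_k+\mu_kD_k^2)\,d^k=-T(w^k),\tag{1.4}$$
and form the trial point $\tilde w^k=w^k+d^k$.

2. Set $x^{k+1}=\tilde x^k$ and $y^{k+1}=\tilde y^k$. Let $z_i^{k+1}$ be the positive root $\zeta$ of
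$$\frac1\zeta-\frac{\zeta}{R^2}=\frac1{z_i^k}-\frac{z_i^k}{R^2}+\frac{c_i(x^{k+1})}{\mu_k}.\tag{1.5}$$

3. If $\|D_kd^k\|\ge1/60$, call the step *long* and set $\mu_{k+1}=2\mu_k$. Otherwise call it *short* and set $\mu_{k+1}=\mu_k/2$. Increase $k$ by one and return to step 1.

By (1.2), the matrix in (1.4) has a positive definite symmetric part. Equation (1.5) is equivalent to a quadratic equation with exactly one positive root. The algorithm is therefore well defined. For $k\ge1$ we also form the averages
$$\bar w^k=\frac1{\Lambda_k}\sum_{j<k}\frac{\tilde w^j}{\mu_j},\qquad \Lambda_k=\sum_{j<k}\frac1{\mu_j}.$$
One may stop when $r(\bar w^k)$ or $r(\tilde w^k)$ is small. We analyze the infinite sequence.

## 2 Global convergence

**Assumption A1** The functions $F,h,c$ are as in the Introduction, and (0.1) has a solution $w^*$.

Let $\Gamma\ge2$ bound $N$, the absolute values of the coefficients of $F,h,c$, and the numbers
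$$\|w^0\|,\quad\|w^*\|,\quad R,\quad 1/R,\quad\mu_0,\quad1/\mu_0,\quad1/z_i^0 .$$
When $\chi=0$, let it bound $1/\alpha$ as well. The letter $C$ denotes positive *absolute* constants, which may change from line to line. For $v\in\Omega$ put
$$\beta(v)=\frac{\|v-w^0\|^2}{R^2}+\sum_i\frac{(v_z)_i}{z_i^0},\qquad\beta_*=\beta(w^*).$$
Let $m_0$ be the number of indices with $z_i^*=0$.

The *standard start* is $w^0=(0,0,R\mathbf 1)$ with $R\ge\|w^*\|$. It satisfies $\beta_*\le1+m+\sqrt m\le3m$.

We use the Bregman distance
$$B(v,w)=\psi(v)-\psi(w)-\langle\nabla\psi(w),v-w\rangle\ge0.$$
It is infinite for $v$ on the boundary of $\Omega$, so we compare the iterates with the shifted points $v_s=v+s(0,0,z^0)$. For $v\in\Omega$ and $0<s\le\Gamma^{-2}$,
$$B(v_s,w^0)\le\beta(v)+1+m\ln(1/s).\tag{2.1}$$
Indeed, the quadratic part of $B(v_s,w^0)$ is at most $(\|v-w^0\|^2+s^2\|z^0\|^2)/R^2$. With $a_i=(v_z)_i/z_i^0$, the logarithmic part is $\sum_i[a_i+s-1-\ln(a_i+s)]$. The same formula gives, for a fixed problem and start,
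$$B(w^*_s,w^0)\le m_0\ln(1/s)+O(1)\quad\text{as }s\to0.\tag{2.2}$$

Set $\tau=1/20$, so that the threshold in step 3 is $\tau/3$. Define the seminorm
$$[u]_k^2=\|D_ku\|^2+\|u_x\|^2_{Q(z^k)}/\mu_k$$
and the numbers
$$\delta_k=\|D_kd^k\|,\qquad\omega_k^2=\|d^k_x\|^2_{Q(z^k)}/\mu_k,\qquad t_k^2=[d^k]_k^2=\delta_k^2+\omega_k^2.$$

When discussing one iteration, we drop $k$ and write $+$ for $k+1$. Put
$$g=Dd+\Big(0,0,\frac{D_z^{-1}\kappa(d_x)}{2\mu}\Big),\qquad e=(Q(d_z)d_x,0,0),\qquad\pi=w^+-\tilde w .$$
Only the $z$-block of the correction $\pi$ can be nonzero. Equations (1.1), (1.4) and (1.5) give
$$T(\tilde w)=-\mu Dg+e,\qquad Dg=\nabla\psi(w^+)-\nabla\psi(w).\tag{2.3}$$

The first lemma collects the estimates for a single step.

**Lemma 2.1** *Suppose that $t\le\tau$. Then $\tilde z>0$, and for all $u\in\mathbb R^N$,*
$$\|g-Dd\|\le\omega^2/2,\qquad\|g\|\le\tau,\qquad\|D(w^+-w)\|\le\tfrac1{19},\tag{2.4}$$
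$$\|Du\|\le\tfrac{20}{19}\|D_+u\|,\qquad Q(z)\preceq\tfrac{19}{18}Q(z^+),\qquad\|D_+\pi\|\le\tfrac{10}9\tau^2,\tag{2.5}$$
$$B(\tilde w,w)\ge0.45\,\delta^2,\qquad B(\tilde w,w^+)\le0.62\,\tau^4,\tag{2.6}$$
$$|\langle e,u\rangle|\le\tfrac12\tau^2\sqrt\mu\,\|u_x\|_{Q(z)}\le\tfrac12\|u_x\|^2_{Q(\tilde z)}+0.14\,\tau^4\mu.\tag{2.7}$$

**Proof** The diagonal entries $\gamma_i$ of $D_z$ satisfy $\gamma_i\ge1/z_i$. Hence $\tilde z>0$, and for every $\xi\in\mathbb R^m$,
$$\pm Q(\xi)\preceq\|D_z\xi\|\,Q(z),\qquad\|D_z^{-1}\kappa(d_x)\|\le z^T\kappa(d_x)=\mu\omega^2.\tag{2.8}$$
Thus $\|g-Dd\|\le\omega^2/2$. It follows that
$$\|g\|\le\delta+\tfrac12(t^2-\delta^2)\le t,\qquad \|g\|^2\le\delta^2+\omega^2(\delta+\omega^2/4)\le\delta^2+\omega^2/2.$$

Let $\hat g=D(w^+-w)$. Its $x$- and $y$-blocks agree with those of $g$. For the $i$th component of the $z$-block, (2.3) reads
$$\gamma_ig_i=\frac{z_i^+-z_i}{R^2}+\Big(\frac1{z_i}-\frac1{z_i^+}\Big).$$
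The two terms have the same sign, so $|1/z_i-1/z_i^+|\le\gamma_i|g_i|$. Subtracting this equation from $\gamma_i\hat g_i=\gamma_i^2(z_i^+-z_i)$ gives
$$\gamma_i(\hat g_i-g_i)=\Big(\frac1{z_i}-\frac1{z_i^+}\Big)\frac{z_i^+-z_i}{z_i}.$$
Therefore $|\hat g_i-g_i|\le|g_i||\hat g_i|$, which implies $|\hat g_i|\le|g_i|/(1-\tau)$ and
$$\|\hat g-g\|\le\frac{\|g\|^2}{1-\tau}.\tag{2.9}$$
In particular $\|\hat g\|\le\tau/(1-\tau)=1/19$, which completes (2.4). Moreover,
$$\|D\pi\|=\|\hat g-Dd\|\le\frac{\delta^2+\omega^2/2}{1-\tau}+\frac{\omega^2}2\le\tfrac{20}{19}\tau^2 .$$

On the triangle with vertices $w,\tilde w,w^+$, each multiplier lies between $\frac{18}{19}z_i$ and $\frac{20}{19}z_i$. Consequently
$$\begin{aligned}D(w')^2&\preceq(\tfrac{19}{18})^2D^2&&\text{for }w'\in[\tilde w,w^+],\\ D(w')^2&\succeq(\tfrac{19}{20})^2D^2&&\text{for }w'\in[w,\tilde w]\cup\{w^+\}.\end{aligned}\tag{2.10}$$
These bounds, together with (2.8) for $\xi=z^+-z$, give (2.5). Taylor's formula gives (2.6), since $\frac12(\frac{19}{20})^2>0.45$ and $\frac12(\frac{10}9)^2<0.62$.

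Finally, (2.8) with $\xi=d_z$ gives $Q(\tilde z)\succeq\frac{19}{20}Q(z)$ and
$$|\langle e,u\rangle|\le\delta\|d_x\|_{Q(z)}\|u_x\|_{Q(z)}=\delta\omega\sqrt\mu\,\|u_x\|_{Q(z)}.$$
Now (2.7) follows from $\delta\omega\le\tau^2/2$ and the inequality $\frac12ab\le\frac{19}{40}a^2+\frac5{38}b^2$. □

Next we show that the update of $\mu_k$ keeps every step in the range of Lemma 2.1. This is why no line search is needed.

**Lemma 2.2** *For every $k$ we have $t_k\le\tau$.*

**Proof** Let $S=(d^0)^T(H_0+\mu_0D_0^2)d^0$. Then $\mu_0t_0^2\le S\le\|T(w^0)\|\|d^0\|$. Also $S\ge\lambda\|d^0\|^2$, where $\lambda=\mu_0/R^2$ if $\chi=1$ and $\lambda=\min\{\alpha,\mu_0/R^2\}$ if $\chi=0$. By the choice of $\mu_0$,
$$t_0^2\le\frac{\|T(w^0)\|^2}{\lambda\mu_0}\le\tau^2.$$

Suppose that $t\le\tau$ at some iteration. Since $\pi_x=0$, (1.1) gives $T(\tilde w)=T(w^+)-H_+\pi$ exactly. Thus $u=d^++\pi$ satisfies
$$(H_++\mu_+D_+^2)u=\mu Dg-e+\mu_+D_+^2\pi .$$
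Take the inner product with $u/\mu_+$. By (1.2), the left side is at least $[u]_+^2$. With $\rho=\mu/\mu_+\le2$, the estimates (2.5) and (2.7) give
$$[u]_+\le\tfrac{20}{19}\rho\|g\|+\tfrac12\tau^2\sqrt{\tfrac{19}{18}\rho}+\tfrac{10}9\tau^2 .$$
Since $[\pi]_+=\|D_+\pi\|\le\frac{10}9\tau^2$, we obtain
$$t_+\le\tfrac{20}{19}\rho\|g\|+3\tau^2.$$

After a long step, $\rho=1/2$ and $\|g\|\le\tau$, so $t_+\le0.68\tau$. After a short step, $\rho=2$ and $\|g\|\le\tau/3+\tau^2/2$, so $t_+\le0.91\tau$. □

Define
$$\ell_k=\max_{0\le j\le k}\log_2(\mu_0/\mu_j).$$
Step 3 shows that, for $k\ge1$,
$$0\le\ell_k\le k,\qquad 2^{\ell_k-1}\le\mu_0\Lambda_k\le k\,2^{\ell_k}.\tag{2.11}$$

**Lemma 2.3** *For every $v\in\operatorname{int}\Omega$, $j\ge0$ and $k\ge1$,*
$$\langle D_jg^j,v-\tilde w^j\rangle\le B(v,w^j)-B(v,w^{j+1})-0.45\,\delta_j^2+0.62\,\tau^4,\tag{2.12}$$
$$\Lambda_k\langle T(v),\bar w^k-v\rangle+\frac{k-2\ell_k}{20000}\le B(v,w^0).\tag{2.13}$$

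**Proof** By (2.3), the function $v\mapsto B(v,w)-B(v,w^+)$ is affine with gradient $Dg$. Comparing its values at $v$ and $\tilde w$, and using (2.6), proves (2.12).

By (2.3), (1.3) and (2.7),
$$\mu\langle Dg,v-\tilde w\rangle=\langle T(\tilde w)-e,\tilde w-v\rangle\ge\langle T(v),\tilde w-v\rangle-0.14\,\tau^4\mu .$$
Here the curvature term in (1.3) absorbs the linearization error $e$, however far $v$ is from $\tilde w$. Summing (2.12) over $j<k$ now gives
$$\Lambda_k\langle T(v),\bar w^k-v\rangle+0.45\sum_{j<k}\delta_j^2-0.76\,k\tau^4\le B(v,w^0).$$

The number of long steps among the first $k$ is $\frac12(k-\log_2(\mu_0/\mu_k))$, which is at least $\frac12(k-\ell_k)$. Each of them has $0.45\,\delta_j^2\ge\tau^2/20$. Hence the last two terms on the left add up to at least
$$\tau^2\Big(\frac{k-\ell_k}{40}-\frac k{500}\Big)\ge\frac{k-2\ell_k}{20000}.\qquad\square$$

By (2.1), moving a comparison point twice as close to a solution costs only $O(m)$ in Bregman distance. Inequality (2.13) therefore forces $\ell_k$ to grow like $k/m$. This yields the first main result.

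**Theorem 2.1** *Let Assumption A1 hold and let $\chi=1$. There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$,*
$$\|r(\bar w^k)\|\le\varepsilon\qquad\text{whenever}\qquad k\ge C\Big(\beta_*+m\ln\frac\Gamma\varepsilon\Big).$$
*In particular, $O(m\ln(\Gamma/\varepsilon))$ iterations suffice from the standard start. From every start,*
$$\limsup_{k\to\infty}\|r(\bar w^k)\|^{1/k}\le\exp\Big(-\frac1{C(1+m_0)}\Big).$$

**Proof** Fix $k\ge1$, and write $P=k\Gamma$, $\ell=\ell_k$ and $\bar w=\bar w^k$. Since $\|u\|\le R\|D_ju\|$ for all $u$, Lemmas 2.1 and 2.2 give $\|\tilde w^j\|\le2P$ for $j<k$. Thus $\bar w\in\Omega$ and $\|\bar w\|\le2P$. Choose $G=P^C\ge1$ so that, on the ball of radius $4P$, the map $T$ is bounded by $G$ and Lipschitz with constant $G/2$.

Let $v\in\Omega$ with $\|v\|\le3P$, and put $s=2^{-\ell}/(4GP^3)$. Then
$$|\langle T(v_s),\bar w-v_s\rangle-\langle T(v),\bar w-v\rangle|\le4sGP^2\le1/\Lambda_k,$$
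where the last inequality uses (2.11). Applying (2.13) to $v_s$ and using (2.1), we obtain
$$\Lambda_k\langle T(v),\bar w-v\rangle+\frac{k-2\ell}{20000}\le\beta(v)+2+m\ln(1/s).\tag{2.14}$$

First take $v=w^*$. The first term is nonnegative, so
$$k\le C\big(\beta_*+m(\ell+\ln P)\big).\tag{2.15}$$

Next take $v=\Pi(\bar w-T(\bar w)/G)$, which satisfies $\|v-\bar w\|\le1$. The right side of (2.14) is at most $P^C$. By (2.11),
$$\langle T(v),\bar w-v\rangle\le P^C2^{-\ell}.$$
The projection inequality gives $\langle T(\bar w),\bar w-v\rangle\ge G\|\bar w-v\|^2$. By the Lipschitz bound,
$$\langle T(v),\bar w-v\rangle\ge\tfrac12G\|\bar w-v\|^2.$$
For a closed convex set containing $\bar w$, the quotient $\|\bar w-\Pi(\bar w-\lambda u)\|/\lambda$ is nonincreasing in $\lambda>0$ [22]. Thus $\|r(\bar w)\|\le G\|\bar w-v\|$, and therefore
$$\|r(\bar w)\|^2\le P^C2^{-\ell}.\tag{2.16}$$

Suppose that $\|r(\bar w)\|>\varepsilon$. Then (2.16) gives $\ell\le C\ln(P/\varepsilon)$. Since $m\le\Gamma$, (2.15) yields
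$$\frac km\le C\Big(\frac{\beta_*}m+\ln\frac\Gamma\varepsilon\Big)+C\ln\frac km .$$
The last term is at most $k/(2m)$ plus an absolute constant. This proves the iteration bound.

For the last assertion, use (2.2) in place of (2.1) when $v=w^*$. Then (2.15) becomes $k\le C(1+m_0)(\ell_k+\ln P)+O(1)$. Combining this with (2.16) gives the stated rate. □

## 3 Faster convergence for convex programs

**Assumption A2** The matrix $M$ is symmetric, $M\succeq\alpha I$ with $\alpha>0$, and $\chi=0$.

Let $f(x)=\frac12x^TMx+q^Tx$. For $v\in\Omega$, define
$$\mathcal L(x,v)=f(x)+v_y^Th(x)-v_z^Tc(x),\qquad\Theta(v)=\min_x\mathcal L(x,v).$$
Then $\Theta(v)\le\Theta(w^*)=f(x^*)$. We follow the positive quantity
$$E_k=f(x^*)-\Theta(\tilde w^k)+20\tau^4\mu_{k+1}.$$

**Lemma 3.1** *Let Assumptions A1 and A2 hold. For every $k\ge1$ and $v\in\operatorname{int}\Omega$,*
$$E_{k-1}-E_k\ge8\tau^4\mu_k,\tag{3.1}$$
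$$\sum_{j<k}\frac{\Theta(v)-\Theta(\tilde w^j)}{\mu_j}\le B(v,w^0)+k\tau^4.\tag{3.2}$$

**Proof** Consider any iteration $j$. Since $\chi=0$, (2.3) shows that the gradient of $\mathcal L(\cdot,\tilde w^j)$ at $x^{j+1}$ is $e^j_x$. Its Hessian is $M+Q(\tilde z^j)$. Hence (2.7) gives
$$\mathcal L(x^{j+1},\tilde w^j)-\Theta(\tilde w^j)\le0.14\,\tau^4\mu_j.\tag{3.3}$$
Again by (2.3),
$$\Theta(v)\le\mathcal L(x^{j+1},v)=\mathcal L(x^{j+1},\tilde w^j)+\mu_j\langle D_jg^j,v-\tilde w^j\rangle.$$
Therefore
$$\frac{\Theta(v)-\Theta(\tilde w^j)}{\mu_j}\le\langle D_jg^j,v-\tilde w^j\rangle+0.14\,\tau^4.\tag{3.4}$$
Summing and using (2.12) proves (3.2).

Now take $j=k$ and $v=\tilde w^{k-1}$ in (3.4), so that $v-\tilde w^k=-d^k-\pi^{k-1}$. By (2.4) and (2.5),
$$\begin{aligned}\frac{\Theta(\tilde w^k)-\Theta(\tilde w^{k-1})}{\mu_k}&\ge\delta_k^2-\tfrac12\tau^2\delta_k-\tfrac{10}9\tau^2\big(\delta_k+\tfrac12\tau^2\big)-0.14\,\tau^4\\&\ge(\delta_k-\tau^2)^2-2\tau^4 .\end{aligned}$$

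For a long step, $\delta_k\ge\frac{20}3\tau^2$, so the last expression is at least $30\tau^4$. Since $\mu_{k+1}=2\mu_k$, we get $E_{k-1}-E_k\ge(30-20)\tau^4\mu_k$.

For a short step, $\mu_{k+1}=\mu_k/2$, and we get $E_{k-1}-E_k\ge(-2+10)\tau^4\mu_k$. □

Inequality (3.1) limits how often $\mu_k/E_k$ is large, and (3.2) limits how often it is small. Together they produce the square root.

**Theorem 3.1** *Let Assumptions A1 and A2 hold. There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$,*
$$\|r(\tilde w^k)\|+\|x^{k+1}-x^*\|\le\varepsilon\qquad\text{whenever}\qquad k\ge C\Big(\sqrt{\beta_*\ln\tfrac\Gamma\varepsilon}+\sqrt m\,\ln\tfrac\Gamma\varepsilon\Big).$$
*In particular, $O(\sqrt m\ln(\Gamma/\varepsilon))$ iterations suffice from the standard start. From every start,*
$$\limsup_{k\to\infty}\big(\|r(\tilde w^k)\|+\|x^{k+1}-x^*\|\big)^{1/k}\le\exp\Big(-\frac1{C\sqrt{1+m_0}}\Big).$$

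**Proof** We first estimate $E_k$. The multipliers in $\tilde w^0$ have norm at most $2\Gamma$, and $\mathcal L(\cdot,\tilde w^0)$ is strongly convex with modulus $\alpha\ge1/\Gamma$. Hence $E_0\le\Gamma^C$.

By the concavity of $(z^0)^Tc$,
$$\mathcal L(x,w_s^*)\ge f(x^*)+\tfrac\alpha2\|x-x^*\|^2-s(z^0)^T\big[c(x^*)+\nabla c(x^*)^T(x-x^*)\big].$$
Minimizing over $x$ gives $\Theta(w_s^*)\ge f(x^*)-s\Gamma^C$ for $0<s\le1$.

Suppose that $E_k>\eta$ for some $k\ge1$ and $\eta\in(0,1)$. Choose $s=\eta\Gamma^{-C}\le\Gamma^{-2}$ so that $\Theta(w_s^*)\ge f(x^*)-\eta/2$. By (3.1), $E_j>\eta$ for $j\le k$, and thus
$$\Theta(w_s^*)-\Theta(\tilde w^j)\ge E_j/2-40\tau^4\mu_j.$$
Inequality (3.2) now gives
$$\sum_{j<k}\frac{E_j}{\mu_j}\le2B(w_s^*,w^0)+k.$$
On the other hand, $\mu_j\le2\mu_{j+1}$ and (3.1) give
$$\sum_{j<k}\frac{\mu_j}{E_j}\le\frac1{4\tau^4}\sum_{j<k}\Big(1-\frac{E_{j+1}}{E_j}\Big)\le\frac1{4\tau^4}\ln\frac{E_0}\eta .$$
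By the Cauchy-Schwarz inequality, the product of these two sums is at least $k^2$. Hence
$$k^2\le C\big(B(w_s^*,w^0)+k\big)\ln(\Gamma/\eta).\tag{3.5}$$
With (2.1), we conclude that $E_k>\eta$ implies
$$k\le C\Big(\sqrt{\beta_*\ln(\Gamma/\eta)}+\sqrt m\,\ln(\Gamma/\eta)\Big).\tag{3.6}$$

We next bound the error in terms of $E_k$. Let $\hat x$ minimize $\mathcal L(\cdot,\tilde w^k)$. Strong convexity, (3.3) and $E_k\ge10\tau^4\mu_k$ give $\frac\alpha2\|x^{k+1}-\hat x\|^2\le E_k$. Since $\mathcal L(x^*,\tilde w^k)=f(x^*)-(\tilde z^k)^Tc(x^*)$, we also have
$$(\tilde z^k)^Tc(x^*)+\tfrac\alpha2\|x^*-\hat x\|^2\le E_k.$$
Thus $\|x^{k+1}-x^*\|^2\le8E_k/\alpha$. As $E_k\le\Gamma^C$, both $\|h(x^{k+1})\|$ and $\|c(x^{k+1})-c(x^*)\|$ are at most $\Gamma^C\sqrt{E_k}$.

By (2.4), $\|z^k\|\le2k\Gamma$. Hence (2.7) gives $\|L(\tilde w^k)\|=\|e^k\|\le(k\Gamma)^C\sqrt{E_k}$.

For the last block of $r$, let $z'$ be the projection of $\tilde z^k-c(x^*)$ onto $\mathbb R^m_+$. The projection inequality gives
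$$\|\tilde z^k-z'\|^2\le c(x^*)^T(\tilde z^k-z')\le c(x^*)^T\tilde z^k\le E_k.$$
Replacing $c(x^*)$ by $c(x^{k+1})$ moves $z'$ by at most $\Gamma^C\sqrt{E_k}$. Altogether,
$$\|r(\tilde w^k)\|+\|x^{k+1}-x^*\|\le(k\Gamma)^C\sqrt{E_k}.\tag{3.7}$$

If the left side exceeds $\varepsilon$, then (3.6) applies with $\eta=\varepsilon^2(k\Gamma)^{-C}$. With $J=\ln(k\Gamma/\varepsilon)$, it yields
$$k\le C(\sqrt{\beta_*J}+\sqrt m\,J).$$
Since $\beta_*\le\Gamma^C$ and $m\le\Gamma$, this implies $\ln k\le C\ln\Gamma+J/2$. Hence $J\le C\ln(\Gamma/\varepsilon)$, and the iteration bound follows.

Finally, (3.6) shows that $E_k\to0$. Take $\eta=E_k/2$ in (3.5) and use (2.2). For large $k$ this gives $k\le C\sqrt{1+m_0}\,\ln(1/E_k)$. The stated rate follows from (3.7). □

The modulus $\alpha$ enters only through $\ln\Gamma$. We can therefore remove strong convexity by regularization.

**Corollary 3.1** *Let Assumption A1 hold with $M$ symmetric, and let $R\ge\max\{1,\|w^*\|\}$ and $\varepsilon\in(0,1)$ be given. Here let $\Gamma\ge2$ bound only $N$, $R$ and the absolute values of the coefficients. Put $\sigma=\varepsilon/(2R)$ and consider*
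$$\min_{X=(x,\xi,\xi')\in\mathbb R^N}\ f(x)+\tfrac\sigma2\|X\|^2\quad\text{s.t.}\quad h(x)-\sigma\xi=0,\quad c(x)+\sigma\xi'\ge0.\tag{3.8}$$
*Apply Algorithm 1.1 to its KKT system with $\chi=0$, $\alpha=\sigma$, the standard start of radius $2R$, and the least admissible $\mu_0\ge1$. After $O(\sqrt m\ln(\Gamma/\varepsilon))$ iterations, the primal iterate $X^k$ satisfies $\|r(X^k)\|\le\varepsilon$, where $r$ is the residual of the original system (0.1).*

**Proof** Problem (3.8) is strongly convex and satisfies Slater's condition, so it has a KKT point $(X_\sigma,y,z)$. Stationarity in $\xi$ and $\xi'$ gives $\xi=y$ and $\xi'=z$. The remaining conditions say that $X_\sigma\in\Omega$ and
$$\langle T(X_\sigma)+\sigma X_\sigma,v-X_\sigma\rangle\ge0\quad\text{for all }v\in\Omega.$$

Taking $v=w^*$ and using monotonicity gives $\langle X_\sigma,w^*-X_\sigma\rangle\ge0$. Thus $\|X_\sigma\|\le R$, and the KKT point of (3.8) has norm at most $2R$. Since $\Pi$ is nonexpansive, $\|r(X_\sigma)\|\le\sigma R=\varepsilon/2$.

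The size parameter of (3.8) is at most $(\Gamma/\varepsilon)^C$, and $r$ is $\Gamma^C$-Lipschitz on the ball of radius $R+1$. It remains to apply Theorem 3.1 with accuracy $\varepsilon\Gamma^{-C}$. □

The factor $\sqrt m$ in Theorem 3.1 is sharp for this algorithm. Take $n=1$, $p=0$, $F(x)=x$, $c_i\equiv1$, and the standard start with $R=1$. All multipliers remain equal, so (2.4) and Lemma 2.2 give
$$\|r(\tilde w^k)\|\ge\Big(1-\frac1{19\sqrt m}\Big)^{k+1}.$$

## 4 Conic constraints

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual. Replace the last conditions of (0.1) by
$$c(x)\in K,\qquad z\in K^*,\qquad z^Tc(x)=0.$$
We assume that $c$ has degree at most two and that $Q(z)=-\nabla^2(z^Tc)\succeq0$ for all $z\in K^*$. Put $\Omega=\mathbb R^{n+p}\times K^*$ and $r(w)=w-\Pi(w-T(w))$.

Let $b$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K^*$. Replace $-\sum_i\ln z_i$ by $b(z)$ in $\psi$, and let $\phi(z)=b(z)+\|z\|^2/(2R^2)$. The correction (1.5) becomes
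$$\nabla\phi(z^{k+1})=\nabla\phi(z^k)-c(x^{k+1})/\mu_k .$$
This is one evaluation of the proximal map of $R^2b$. For the semidefinite cone with $b=-\ln\det$, it costs one eigenvalue decomposition.

Define
$$\beta(v)=\|v-w^0\|^2/R^2-\nabla b(z^0)^Tv_z,$$
and let $\Gamma$ bound $\nu$ and $\|\nabla b(z^0)\|$ in place of the numbers $1/z_i^0$. In the standard start, $z^0$ is now the minimizer of $\phi$.

We use the following facts from [4, Chapter 2]. Write $\|u\|_z^2=u^T\nabla^2\phi(z)u$, with dual norm $\|\cdot\|_z^*$.

- **(S1)** If $\|u\|_z<1$, then $z+u\in\operatorname{int}K^*$.
- **(S2)** If $a=\|u\|_z<1$, then
$$(1-a)^2\nabla^2\phi(z)\preceq\nabla^2\phi(z+u)\preceq(1-a)^{-2}\nabla^2\phi(z),$$
and hence $\|\nabla\phi(z+u)-\nabla\phi(z)-\nabla^2\phi(z)u\|_z^*\le a^2/(1-a)$.
- **(S3)** The conjugate $\phi^*$ satisfies (S2) in its own local norms.
- **(S4)** For $z\in\operatorname{int}K^*$, $u\in K^*$ and $s>0$, we have $b(z+u)\le b(z)$, $b(sz)=b(z)-\nu\ln s$ and $\nabla b(z)^Tz=-\nu$. Also $\nu\ge1$.

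**Theorem 4.1** *Suppose that the conic system has a solution. Under their respective assumptions on $M$ and $\chi$, the iteration bounds of Theorem 2.1, Theorem 3.1 and Corollary 3.1 hold with $\nu$ in place of $m$.*

**Proof** Proposition 1.1 and (2.3) are unchanged. The proofs of the iteration bounds used the special form of the orthant and its barrier only for $\tilde z>0$, for (2.1) and (2.8)–(2.10), and to bound $\beta_*$ at the standard start. We verify these points.

By (S1), $\tilde z\in\operatorname{int}K^*$, and $z\pm\xi\in K^*$ whenever $\|D_z\xi\|\le1$. This gives the first part of (2.8). Since $\kappa(d_x)\in K$, it also gives $\xi^T\kappa(d_x)\le z^T\kappa(d_x)$ for all such $\xi$, which is the second part.

The displacement $\nabla\phi(z^+)-\nabla\phi(z)=D_zg_z$ has local norm $\|g_z\|\le\tau$ for $\phi^*$. Thus (S3) gives (2.9) and the lower bound in (2.10) at $w^+$. The other bounds in (2.10) follow from (S2), with $a\le1/20$ on $[w,\tilde w]$ and $a\le1/19$ on $[\tilde w,w^+]$.

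By (S4),
$$b(v_z+sz^0)-b(z^0)-\nabla b(z^0)^T(v_z+sz^0-z^0)\le\nu\ln(1/s)-\nabla b(z^0)^Tv_z,$$
which gives (2.1) with $\nu$ in place of $m$.

At the standard start, $z^0=-R^2\nabla b(z^0)$. Hence $\|z^0\|^2=\nu R^2$, and $\beta_*\le(1+\sqrt\nu)^2+\sqrt\nu\le5\nu$. □

The absolute constants in our estimates are large, and we report no numerical experiments. The analysis does not cover general smooth $F$ and $c$, and it gives no superlinear rate. We do not know whether the factor $m$ in Theorem 2.1 can be reduced to $\sqrt m$.
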